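# Unique and Maximal Dynamical Extensions of Quantum Rényi Divergences

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine which Rényi divergences of positive order $\alpha\neq1$ extend uniquely from quantum states to quantum channels, when the extension must be monotone under superchannels, additive and lower semicontinuous. The answer depends on the order alone. Every lower semicontinuous quantum Rényi divergence of order $\alpha\in(1,\infty]$ has exactly one such extension, and every one of order $\alpha\in(0,1)$ has at least two. For classical channels the additive extension is unique at every order $\alpha\ne1$, which answers a question of Gour. We then determine the regularized maximal channel extension of the Umegaki relative entropy. This is the least relative entropy per copy of two states that exactly program many copies of two channels. When the second channel has a positive definite Choi matrix, it equals the supremum of the amortized sandwiched Rényi divergences of orders between $1/2$ and $1$. It can exceed the regularized channel relative entropy by any factor. The same formula, with orders up to $\beta$, holds for the sandwiched divergence of each finite order $\beta>1$.

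## I. Introduction

A pair of channels can be compared with a pair of states in two ways. One can probe the channels and keep the outputs, or one can load the states into a fixed processor that imitates the channels. Neither operation creates distinguishability. A measure of distinguishability for channels therefore lies between what probing yields and what programming costs.

Gour [1] built an axiomatic theory on this observation. A channel relative entropy is required to be monotone under superchannels, additive and normalized. He proved that the Kullback–Leibler divergence has only one continuous extension of this kind to classical channels, and asked whether the same is true of the Rényi divergences. For quantum channels he identified the smallest extension of the Umegaki relative entropy and introduced the regularized maximal extension, which he left uncomputed. The only uniqueness theorem for quantum channels in [1] concerns the max-relative entropy.

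The axioms are now well understood for states. Additive divergences of classical states are mixtures of Rényi divergences [2], and Roy [3] has described the large family of quantum divergences that reduce to a given Rényi divergence. For channels, the main results concern particular divergences. Amortization [4,5] and regularization give the same extension for the Umegaki relative entropy [6], for the sandwiched divergences above order one [7], and for the geometric divergences [8]. The regularized sandwiched divergence is continuous at order one [9–11]. These results compare different ways of probing a channel, so they do not bound an arbitrary extension from above. On the programming side, Gour [12] showed that trace preservation can raise the asymptotic cost of approximate simulation, using a second channel with a singular Choi matrix.

In this paper we prove the missing upper bounds. Above order one, the axioms force the value of every quantum Rényi divergence on channels, given lower semicontinuity. Between orders zero and one, they never do. We then keep additivity only on tensor powers and find the largest extension of the Umegaki and of the sandwiched divergences of order above one. It is governed by the amortized divergences of *lower* order, which need not increase with the order. The table summarizes these results; all divergences in it are lower semicontinuous.

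| State divergence | Requirement | Extensions to quantum channels |
|---|---|---|
| any Rényi divergence $\mathbf D$, $1<\alpha\le\infty$ | additive | exactly one, $\mathbf D^{\rm reg}$ |
| any Rényi divergence $\mathbf D$, $0<\alpha<1$ | additive | at least two |
| Umegaki or sandwiched $\mathbf D_\beta$, $1\le\beta<\infty$ | weakly additive | the largest is $\sup_{1/2\le\alpha\le\beta}\mathbf D^A_\alpha$ |

Section II fixes the notation. Section III treats uniqueness, Section IV treats the maximal extension, and Section V gives applications and conclusions. The proofs of the theorems are in the Supplemental Material.

## II. Preliminaries

### A. Notations

All systems are finite dimensional, and logarithms have base two. We write $\|\cdot\|$ for the operator norm, $\|\cdot\|_p$ for the Schatten norms, and $J_{\mathcal N}$ for the unnormalized Choi matrix. The relation $\mathcal M\le\mathcal N$ means that $\mathcal N-\mathcal M$ is completely positive (CP). States are channels with trivial input. A superchannel acts by pre- and post-processing with a memory.

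Pairs of channels in ${\rm CPTP}(A\to B)$ are denoted by $\mathsf x=(\mathcal M,\mathcal N)$, $\mathsf y$, etc. Tensor products act componentwise, and $\mathsf x^n$ is the $n$-th tensor power. We write $\mathsf x\succ\mathsf y$ if one superchannel maps both channels of $\mathsf x$ to those of $\mathsf y$, and $\mathsf x\sim\mathsf y$ if $\mathsf x\succ\mathsf y\succ\mathsf x$. A pair of states $\mathsf s$ with $\mathsf s\succ\mathsf x$ is a *program* for $\mathsf x$, and the superchannel is then a *processor*.

A pair has *full rank* if both Choi matrices are positive definite. Let $\mathcal R$ be the completely randomizing channel. Replacing each channel $\mathcal E$ of $\mathsf x$ by $(1-\epsilon)\mathcal E+\epsilon\mathcal R$, with $0<\epsilon<1$, gives a full-rank pair $\mathsf x_\epsilon$, and $\mathsf x\succ\mathsf x_\epsilon$.

### B. Divergences

**Definition** (following [1]). A *channel divergence* is a $[0,\infty]$-valued function $\mathbb D$ on pairs such that $\mathsf x\succ\mathsf y$ implies $\mathbb D(\mathsf x)\ge\mathbb D(\mathsf y)$.

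1. It is *additive* if $\mathbb D(\mathsf x\otimes\mathsf y)=\mathbb D(\mathsf x)+\mathbb D(\mathsf y)$, and *weakly additive* if $\mathbb D(\mathsf x^n)=n\mathbb D(\mathsf x)$.
2. It is a *channel relative entropy of order $\alpha$* if it is additive and equals the Rényi divergence $D_\alpha$ on classical states.

A *quantum Rényi divergence of order $\alpha$* is a function $\mathbf D$ with the same properties, defined on pairs of states only. A *dynamical extension* of $\mathbf D$ is a lower semicontinuous additive channel divergence that equals $\mathbf D$ on states.

A lower semicontinuous channel divergence satisfies
$$\mathbb D(\mathsf x)=\lim_{\epsilon\to0}\mathbb D(\mathsf x_\epsilon).\tag{1}$$

For a quantum Rényi divergence $\mathbf D$, define
$$\mathbf D^{\rm reg}(\mathsf x)=\lim_{n\to\infty}\frac1n\sup_\psi\mathbf D\big(\mathcal M^{\otimes n}(\psi)\|\mathcal N^{\otimes n}(\psi)\big),\qquad
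\overline{\mathbf D}^{\rm reg}(\mathsf x)=\lim_{n\to\infty}\frac1n\inf_{\mathsf s\succ\mathsf x^n}\mathbf D(\mathsf s),$$
$$\mathbf D^A(\mathsf x)=\sup_{\rho,\sigma}\big\{\mathbf D\big(\mathcal M(\rho)\|\mathcal N(\sigma)\big)-\mathbf D(\rho\|\sigma)\big\}.$$
Inputs may include any reference system, and the last supremum runs over inputs with $\mathbf D(\rho\|\sigma)<\infty$. Every weakly additive channel divergence that equals $\mathbf D$ on states lies between $\mathbf D^{\rm reg}$ and $\overline{\mathbf D}^{\rm reg}$ [1].

If $\mathbf D$ is lower semicontinuous, the amortized divergence $\mathbf D^A$ is a dynamical extension (cf. [4,5]). It is monotone by data processing and is a supremum of lower semicontinuous functions. It is superadditive by using product inputs, and subadditive by applying the two channels one after the other.

We reserve $\mathbf D_\alpha$, for $\alpha\ge1/2$, for the sandwiched divergence
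$$\mathbf D_\alpha(\rho\|\sigma)=-\frac2b\log\big\|\sigma^{b/2}\rho^{1/2}\big\|_{2\alpha},\qquad b=\frac{1-\alpha}{\alpha},\tag{2}$$
with the usual support conventions. Its limit $\mathbf D_1$ is the Umegaki relative entropy. These are lower semicontinuous quantum Rényi divergences, and they are nondecreasing in $\alpha$ [13]. We use one recent result, and only for the case $\beta=1$ of Theorem 4.

**Theorem** ([9–11]). For every pair of channels, $\lim_{\beta\downarrow1}\mathbf D_\beta^{\rm reg}(\mathsf x)=\mathbf D_1^{\rm reg}(\mathsf x)$.

### C. The de Finetti state

By Schur–Weyl duality, $A^n=\bigoplus_\lambda Q_\lambda\otimes P_\lambda$, where permutations act irreducibly on $P_\lambda$. Put
$$g_n=\sum_\lambda|Q_\lambda|^2=\binom{n+|A|^2-1}{n},\qquad \omega_n=\bigoplus_\lambda\frac{|Q_\lambda|}{g_n|P_\lambda|}\,I,\qquad|\Omega_n\rangle=\sum_i|i\rangle^R\otimes\omega_n^{1/2}|i\rangle .$$
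The state $\omega_n$ is the de Finetti state of [14]. A permutation-invariant $H\ge0$ has the form $\bigoplus_\lambda H_\lambda\otimes I$, so
$$\|H\|\le g_n\,{\rm Tr}[\omega_nH].\tag{3}$$

## III. Uniqueness of Dynamical Extensions

### A. Orders above one

**Theorem 1 (Uniqueness).** Let $\mathbb D$ be a channel relative entropy of order $\alpha\in(1,\infty]$, and let $\mathbf D$ be its restriction to states. For every full-rank pair $\mathsf x=(\mathcal M,\mathcal N)$ and every $n$,
$$\mathbf D(\rho_n\|\sigma_n)\le n\,\mathbb D(\mathsf x)\le\mathbf D(\rho_n\|\sigma_n)+\frac{\log g_n}{\alpha-1},\tag{4}$$
where $\rho_n=\mathcal M^{\otimes n}(\Omega_n)$ and $\sigma_n=\mathcal N^{\otimes n}(\Omega_n)$. If $\mathbb D$ is lower semicontinuous, then (4) holds for all pairs.

Consequently, every lower semicontinuous quantum Rényi divergence of order $\alpha\in(1,\infty]$ has exactly one dynamical extension, namely $\mathbf D^{\rm reg}=\mathbf D^A$.

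*Remark.* No formula for $\mathbf D$ is used. Above order one, classifying lower semicontinuous channel relative entropies is thus the same problem as classifying their restrictions to states. For full-rank states that problem is solved in [3].

The proof retrieves $n$ uses of a channel from one stored state, with success probability $1/g_n$. A classical catalyst then makes the failures invisible to every divergence of order above one.

### B. Orders below one

**Theorem 2 (Non-uniqueness).** Every lower semicontinuous quantum Rényi divergence of order $\alpha\in(0,1)$ has two dynamical extensions that differ on a full-rank pair.

*Remark.* For some divergences, the advantage of adaptive strategies [15] already separates $\mathbf D^A$ from $\mathbf D^{\rm reg}$. Theorem 2 also covers divergences for which these two coincide, such as the geometric ones. Its proof uses a Hahn–Banach argument and is not constructive.

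### C. Classical channels

The failure in Theorem 2 is a quantum effect. In the next theorem, which answers the first open question of [1], the axioms are imposed only on classical channels and classical superchannels.

**Theorem 3.** Let $\mathbb D$ be a relative entropy of classical channels, of order $\alpha\in[0,\infty]$ with $\alpha\ne1$. Then, with no continuity assumption,
$$\mathbb D(\mathcal M\|\mathcal N)=\max_xD_\alpha\big(\mathcal M(|x\rangle\langle x|)\,\|\,\mathcal N(|x\rangle\langle x|)\big).$$

## IV. Optimal Extensions

### A. The maximal extension

The catalysts behind Theorem 1 are available only because $\mathbb D$ is additive on different pairs. Without them, the relevant upper bound is the exact programming cost $\overline{\mathbf D}^{\rm reg}$.

**Theorem 4 (Exact programming cost).** Let $\beta\in[1,\infty)$, and let $\mathcal M,\mathcal N\in{\rm CPTP}(A\to B)$ with $J_{\mathcal N}>0$. Then
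$$\overline{\mathbf D}_\beta^{\rm reg}(\mathcal M\|\mathcal N)=\sup_{1/2\le\alpha\le\beta}\mathbf D_\alpha^A(\mathcal M\|\mathcal N).\tag{5}$$

The left side is an infimum over programs of unbounded dimension. The right side is a supremum over probes, in which the two channels may receive different inputs. Equation (5) is therefore a duality between programming and amortized discrimination.

**Corollary.** Let $\beta\in[1,\infty)$. Among the lower semicontinuous, weakly additive channel divergences that equal $\mathbf D_\beta$ on states, $\sup_{1/2\le\alpha\le\beta}\mathbf D^A_\alpha$ is the largest on every pair of channels.

*Proof.* This supremum has all the listed properties. Any other such divergence is bounded by it on $\mathsf x_\epsilon$, by Theorem 4, and hence on $\mathsf x$, by (1). ∎

### B. The gap between the optimal extensions

For $t,\lambda\in(0,1)$, let $K=|0\rangle\langle0|+\sqrt{1-t}\,|1\rangle\langle1|$. Consider the following channels from a qubit to $\mathbb C^4$:
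$$\mathcal M(\rho)=K\rho K+t\rho_{11}|2\rangle\langle2|,\qquad
\mathcal N(\rho)=K\rho K+t\rho_{11}\big(\lambda|2\rangle\langle2|+(1-\lambda)|3\rangle\langle3|\big).$$

The two input states proportional to $\pm\sqrt{1-t}\,|0\rangle+|1\rangle$ have overlap $t/(2-t)$, and $K$ makes them orthogonal. The outputs have root fidelity $\sqrt\lambda\,t/(2-t)$. Hence $\mathbf D^A_{1/2}(\mathsf x)\ge\log(1/\lambda)$.

Now give $n$ copies of either channel a common input. Let $k$ count the outputs in ${\rm span}\{|2\rangle,|3\rangle\}$. The two output states commute, and their likelihood ratio is $\lambda^{-k}$ on the support of the first. For any input, $\mathbb E\,k\le nt$ and $\mathbb E\,\lambda^{(1-\beta)k}\le(1-t+t\lambda^{1-\beta})^n$ for $\beta>1$. Thus
$$\mathbf D_1^{\rm reg}(\mathsf x)\le t\log\frac1\lambda,\qquad\mathbf D_\beta^{\rm reg}(\mathsf x)\le\frac{\log(1-t+t\lambda^{1-\beta})}{\beta-1}.$$

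Both bounds vanish as $t\to0$, and both remain valid for $\mathsf x_\epsilon$. By (1) and (5), the ratio $\overline{\mathbf D}_\beta^{\rm reg}/\mathbf D_\beta^{\rm reg}$ is unbounded on full-rank pairs for every $\beta\in[1,\infty)$. In particular, at finite orders additivity cannot be replaced by weak additivity in Theorem 1.

## V. Outlook

### A. Some applications

Theorem 1 gives the chain rule
$$\mathbf D\big(\mathcal M(\rho)\|\mathcal N(\sigma)\big)\le\mathbf D(\rho\|\sigma)+\mathbf D^{\rm reg}(\mathcal M\|\mathcal N)$$
for every lower semicontinuous quantum Rényi divergence of order above one. This includes the Petz divergences of order in $(1,2]$. Moreover, by (4), the single input $\Omega_n$ attains the amortized value up to an error $O(n^{-1}\log n)$ per use.

Theorem 4 determines when, for $J_{\mathcal N}>0$, exact programming costs no more relative entropy than probing yields. This happens if and only if $\mathbf D_\alpha^A\le\mathbf D_1^{\rm reg}$ on the pair for all $\alpha\in[1/2,1)$.

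### B. Conclusions

For positive orders other than one, the order alone decides whether a lower semicontinuous Rényi divergence has a unique dynamical extension. At order one we have determined the largest lower semicontinuous, weakly additive extension of the Umegaki relative entropy. We have not treated fully additive extensions at that order. We also leave open the exact programming cost when $J_{\mathcal N}$ is singular, and the description of all extensions below order one.

## Supplemental Material

### Proof of Theorem 1

The first lemma is probabilistic multi-port-based teleportation [16], with as many teleported systems as ports. We include a direct proof.

**Lemma 1.** Let $s=1/g_n$. There is a processor that, for every channel $\mathcal N$, turns the state $\mathcal N^{\otimes n}(\Omega_n)$ into the instrument $\{s\,\mathcal N^{\otimes n},(1-s)\mathcal R\}$. The two outcomes are called success and failure.

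*Proof.* Let $U_\pi$ be the permutation operators. On the processor's input together with $R$, define vectors $v_\pi$ by
$$\langle v_\pi|\big(|j\rangle\otimes|i\rangle^R\big)=(g_nn!)^{-1/2}\langle i|\omega_n^{-1/2}U_\pi|j\rangle .$$
Let $z=\sum Z_{ji}|j\rangle|i\rangle$, and let $Z_\lambda$ be the diagonal blocks of $Z$. Schur orthogonality gives
$$\sum_\pi|\langle v_\pi|z\rangle|^2=\frac1{g_nn!}\sum_\pi\big|{\rm Tr}[\omega_n^{-1/2}U_\pi Z]\big|^2=\sum_\lambda\frac{\|{\rm Tr}_{Q_\lambda}Z_\lambda\|_2^2}{|Q_\lambda|}\le\|z\|^2 .$$
So the operators $|v_\pi\rangle\langle v_\pi|$ are part of a measurement.

For any input $\psi$ we have $\langle v_\pi|(|\psi\rangle\otimes|\Omega_n\rangle)=(g_nn!)^{-1/2}U_\pi|\psi\rangle$. The channel $\mathcal N^{\otimes n}$ acts on the unmeasured system and commutes with permutations. Undoing $\pi$ on $B^n$ therefore implements $\mathcal N^{\otimes n}/(g_nn!)$, and these outcomes sum to $s\,\mathcal N^{\otimes n}$. The remaining outcome has probability $1-s$ for every input. On it, output the maximally mixed state. ∎

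The left inequality in (4) follows from $\mathsf x^n\succ(\rho_n,\sigma_n)$. For the right inequality, let $\mathsf x$ have full rank and put
$$\mathcal E_1=\frac{(1-s\eta)\mathcal M^{\otimes n}-\eta(1-s)\mathcal R}{1-\eta},\qquad
\mathcal E_2=\frac{(1-s\zeta)\mathcal N^{\otimes n}-\zeta(1-s)\mathcal R-\kappa\mathcal E_1}{1-\zeta-\kappa}.$$
Both maps preserve the trace. Fix $\eta>0$ so small that $\mathcal E_1$ is CP. Then fix $\kappa>0$ so small that $\mathcal E_2$ is CP for all small $\zeta>0$. Define
$$\mathbf p'=(\eta,1-\eta,0),\quad\mathbf q'=(\zeta,\kappa,1-\zeta-\kappa),\quad\mathbf p=(s\eta,1-s\eta),\quad\mathbf q=(s\zeta,1-s\zeta).$$

Consider the following processor, which first reads a letter in $\{0,1,2\}$.

- On letter $0$ it runs Lemma 1. It also outputs the bit $0$ on success and the bit $1$ on failure.
- On letter $i\in\{1,2\}$ it applies $\mathcal E_i$ and outputs the bit $1$.

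By the choice of $\mathcal E_1$ and $\mathcal E_2$, this processor shows that
$$(\rho_n,\sigma_n)\otimes(\mathbf p',\mathbf q')\succ\mathsf x^n\otimes(\mathbf p,\mathbf q).$$
Additivity and monotonicity give
$$n\mathbb D(\mathsf x)\le\mathbf D(\rho_n\|\sigma_n)+D_\alpha(\mathbf p'\|\mathbf q')-D_\alpha(\mathbf p\|\mathbf q).$$

Let $\zeta\to0$. For finite $\alpha>1$, the two Rényi sums are $\eta^\alpha\zeta^{1-\alpha}+O(1)$ and $s\,\eta^\alpha\zeta^{1-\alpha}+O(1)$. The difference of the divergences therefore tends to $(\log g_n)/(\alpha-1)$. For $\alpha=\infty$ it is eventually zero. This proves (4).

If $\mathbb D$ is lower semicontinuous, apply (4) to $\mathsf x_\epsilon$. The corresponding states are obtained from $(\rho_n,\sigma_n)$ by a channel, so (1) gives (4) for $\mathsf x$. Since $\log g_n=O(\log n)$, every dynamical extension is at most $\mathbf D^{\rm reg}$, and hence equal to it. The amortized divergence shows that a dynamical extension exists. ∎

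### Proof of Theorem 2

We use the following form of the Hahn–Banach theorem.

**Sandwich theorem** [17]. Let $p,q$ be $[-\infty,\infty)$-valued functions on a preordered commutative monoid. Suppose $p$ is monotone and subadditive, $q$ is superadditive, and $q\le p$. Then there is a monotone additive $\mu$ with $q\le\mu\le p$.

Every full-rank pair has the program $\mathsf b_\kappa=((1-\kappa,\kappa),(\kappa,1-\kappa))$ for small $\kappa>0$. The processor applies $((1-\kappa)\mathcal M-\kappa\mathcal N)/(1-2\kappa)$ on the first letter, and the same map with $\mathcal M,\mathcal N$ exchanged on the second. One value of $\kappa$ works on a neighborhood of the pair. In particular, $\mathbf D$ is finite on full-rank states.

Below, $\mathsf s,\mathsf s',\mathsf t$ denote full-rank pairs of states. For a full-rank pair $\mathsf x$, define the catalytic cost
$$\mathbf C(\mathsf x)=\inf\Big\{\tfrac1n\big(\mathbf D(\mathsf s)-\mathbf D(\mathsf s')\big):\ n\ge1,\ \mathsf s\succ\mathsf x^n\otimes\mathsf s'\Big\}.$$

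**Lemma 2.** Let $\mathsf z$ have full rank. Some dynamical extension of $\mathbf D$ takes the value $\mathbf D^{\rm reg}(\mathsf z)$ at $\mathsf z$, and some dynamical extension takes the value $\mathbf C(\mathsf z)$.

*Proof.* Work on the monoid of full-rank pairs modulo $\sim$. For the first claim, take $q=\mathbf D^{\rm reg}$ and
$$p(\mathsf x)=\inf\Big\{\tfrac1n\big(k\,\mathbf D^{\rm reg}(\mathsf z)+\mathbf D(\mathsf t)\big):\ n\ge1,\ k\ge0,\ \mathsf z^k\otimes\mathsf t\succ\mathsf x^n\Big\}.$$
Here $q\le p$, because $\mathbf D^{\rm reg}(\mathsf z^k\otimes\mathsf t)=k\,\mathbf D^{\rm reg}(\mathsf z)+\mathbf D(\mathsf t)$.

For the second claim, take $p=\mathbf C$ and
$$q(\mathsf x)=\sup\big\{k\,\mathbf C(\mathsf z)+\mathbf D(\mathsf t):\ k\ge0,\ \mathsf x\sim\mathsf z^k\otimes\mathsf t\big\},$$
with $\sup\emptyset=-\infty$. Here $q\le p$, because the definition of $\mathbf C$ gives $\mathbf C(\mathsf z^k\otimes\mathsf t)\ge k\,\mathbf C(\mathsf z)+\mathbf D(\mathsf t)$.

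In both cases $p$ is finite and monotone. Taking tensor products of conversions shows that $p$ is subadditive and $q$ is superadditive. Also $p$ and $q$ both equal $\mathbf D$ on states, and both take the desired value at $\mathsf z$. The sandwich theorem gives a monotone additive $\mu$ with these values. It is finite and nonnegative, since every pair dominates the trivial pair.

Next we show that $\mu$ is continuous. Fix a full-rank $\mathsf x$ and $\eta\in(0,1)$. If $\mathsf y,\mathsf y'$ are close enough to $\mathsf x$, then $(\mathsf y'-(1-\eta)\mathsf y)/\eta$ is also close to $\mathsf x$. It therefore has the program $\mathsf b_\kappa$, with $\kappa$ depending only on $\mathsf x$. Let $\mathsf e_\eta$ be the classical pair that gives $\mathsf b_\kappa$ with probability $\eta$ and a blank letter otherwise. Then $\mathsf y\otimes\mathsf e_\eta\succ\mathsf y'$, so $\mu(\mathsf y')\le\mu(\mathsf y)+D_\alpha(\mathsf e_\eta)$. The last term vanishes as $\eta\to0$.

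Finally, for an arbitrary pair put
$$\mathbb D(\mathsf x)=\sup\{\mu(\mathsf y):\ \mathsf x\succ\mathsf y,\ \mathsf y\text{ of full rank}\}.$$
This function is monotone and equals $\mu$ on full-rank pairs. It is lower semicontinuous: if a superchannel $\Theta$ maps $\mathsf x$ to a full-rank pair, then $\mu\circ\Theta$ is defined and continuous near $\mathsf x$. By (1), it equals $\mathbf D$ on all states. The pairs $\mathsf x_\epsilon\otimes\mathsf y_\epsilon$ are dominated by $\mathsf x\otimes\mathsf y$ and converge to it. Hence $\mathbb D(\mathsf x\otimes\mathsf y)=\lim_{\epsilon\to0}\mu(\mathsf x_\epsilon\otimes\mathsf y_\epsilon)$, and $\mathbb D$ is additive. ∎

Suppose now that all dynamical extensions agree on full-rank pairs. By Lemma 2, on such pairs
$$\mathbf D^A=\mathbf D^{\rm reg}=\mathbf C.\tag{6}$$
By (1), $\mathbf D^A\le\mathbf D^{\rm reg}$ then holds on all pairs. We derive a contradiction in two steps.

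Put $Q=2^{(\alpha-1)\mathbf D}$, and extend it to nonzero positive matrices by $Q(p\rho\|q\sigma)=p^\alpha q^{1-\alpha}Q(\rho\|\sigma)$. Then $Q$ is multiplicative and does not decrease under channels.

*Step 1: $Q$ does not decrease under any CP map $\mathcal K$ with $\mathcal K^*(I)\ge I$.*

Let $tI\le\mathcal K^*(I)\le I$ with $t>0$, and put $\tau(\rho)={\rm Tr}[\rho-\mathcal K(\rho)]$. Consider the pair
$$\mathsf x_{\mathcal K}=(\mathcal K\oplus\tau\oplus0,\ \mathcal K\oplus0\oplus\tau).$$
On any input $\psi$, the two outputs of $\mathsf x_{\mathcal K}^n$ share the summand $\mathcal K^{\otimes n}(\psi)$, whose trace is some $t'\ge t^n$. They can be prepared from the classical pair $((t',1-t',0),(t',0,1-t'))$, which has $Q=t'$. Thus
$$\mathbf D^{\rm reg}(\mathsf x_{\mathcal K})\le\frac{\log(1/t)}{1-\alpha}.\tag{7}$$

The same bound then holds for $\mathbf D^A$. So on inputs $\rho,\sigma$, the output pair has $Q\ge t\,Q(\rho\|\sigma)$. Put $p={\rm Tr}\,\mathcal K(\rho)$ and $q={\rm Tr}\,\mathcal K(\sigma)$. The last two output blocks reveal the hypothesis, so the output pair can be converted into
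$$\big(\mathcal K(\rho)/p,\ \mathcal K(\sigma)/q\big)\otimes\big((p,1-p,0),(q,0,1-q)\big).$$
The value of $Q$ on this pair is $Q(\mathcal K(\rho)\|\mathcal K(\sigma))$. Therefore $Q(\mathcal K(\rho)\|\mathcal K(\sigma))\ge t\,Q(\rho\|\sigma)$. Rescaling $\mathcal K$ proves Step 1.

*Step 2: a pair with $\mathbf C>\mathbf D^{\rm reg}$.*

Take $\mathcal K(\rho)=K\rho K$ with $K={\rm diag}(1,1/\sqrt2)$, and let $\mathsf x=\mathsf x_{\mathcal K}$. By (7), $\mathbf D^{\rm reg}(\mathsf x_\epsilon)\le1/(1-\alpha)$.

The Choi matrix of $\mathcal K$ is $|k\rangle\langle k|$, where $k=|00\rangle+|11\rangle/\sqrt2$. The matrix $X={\rm diag}(-1,2)$ has trace one and satisfies $\langle k|X\otimes I|k\rangle=0$. Let $\Pi$ project onto $k$. For large $\Lambda$, the matrix $Y=\frac16\Pi+\Lambda(I-\Pi)$ on $AB$ satisfies $Y\ge\pm X\otimes I^B$, by a Schur complement. It is block diagonal in the three output blocks, and $\langle k|Y|k\rangle=1/4$. Inequalities of the form $Y\ge\pm X$ are preserved by tensor products, so $Y^{\otimes n}\ge X^{\otimes n}\otimes I$.

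Suppose a processor $\Theta$ realizes $\mathsf s\succ\mathsf x_\epsilon^n\otimes\mathsf s'$. The map
$$\rho\mapsto\sqrt Y^{\otimes n}J_{\Theta[\rho]}\sqrt Y^{\otimes n}$$
is CP, where $Y^{\otimes n}$ acts trivially on the system of $\mathsf s'$. It does not decrease the trace, because $J_{\Theta[\rho]}$ has input marginal ${\rm Tr}[\rho]\,I$ and ${\rm Tr}X=1$. By Step 1,
$$Q(\mathsf s)\le Q\big(\sqrt YJ_{\mathcal M_\epsilon}\sqrt Y\,\big\|\,\sqrt YJ_{\mathcal N_\epsilon}\sqrt Y\big)^n\,Q(\mathsf s'),$$
where $\mathsf x_\epsilon=(\mathcal M_\epsilon,\mathcal N_\epsilon)$.

Measuring the output block bounds the base of this power by a classical sum $\sum_{j=1}^3p_j^\alpha q_j^{1-\alpha}$. As $\epsilon\to0$, the first term tends to $1/4$ and the other two tend to zero. For small $\epsilon$ the sum is below $1/3$, so $\mathbf C(\mathsf x_\epsilon)\ge(\log3)/(1-\alpha)$. This contradicts (6). ∎

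### Proof of Theorem 3

Let $\Delta$ be the maximum in the statement. Monotonicity gives $\mathbb D\ge\Delta$, so we may assume $\Delta<\infty$.

For $n$ uses, let $N={\rm poly}(n)$ be the number of joint input–output types. Each joint type $k$ determines an input type. Let $\mu_k$ and $\nu_k$ be the probabilities of $k$ under the two channels, for an input of that type. Given the input and $k$, the output has the same distribution under both channels.

*Case $\alpha<1$.* For each input type $t$, choose a compatible joint type $k(t)$ with $\mu_{k(t)},\nu_{k(t)}>0$ and
$$\mu_{k(t)}^\alpha\nu_{k(t)}^{1-\alpha}\ge2^{(\alpha-1)n\Delta}/N.$$
For small $\epsilon>0$, let $\mathbf p$ and $\mathbf q$ give the letter $t$ the probabilities $\epsilon/\mu_{k(t)}$ and $\epsilon/\nu_{k(t)}$. Put their remaining masses on two different extra letters. Then
$$\sum p^\alpha q^{1-\alpha}\le\epsilon N^22^{(1-\alpha)n\Delta}.$$

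On an input of type $t$, the event "joint type $k(t)$ and letter $t$" has probability $\epsilon$ under both $\mathcal M^{\otimes n}\otimes\mathbf p$ and $\mathcal N^{\otimes n}\otimes\mathbf q$. Its conditional distribution is the same in both cases. So this pair of channels has the program $((\epsilon,1-\epsilon,0),(\epsilon,0,1-\epsilon))$. Additivity gives
$$n\,\mathbb D(\mathcal M\|\mathcal N)\le n\Delta+\frac{2\log N}{1-\alpha}.$$

*Case $\alpha>1$.* Choose an input type uniformly, and record the joint type that an input of this type produces. This gives a classical pair $(\rho_n,\sigma_n)$ with $D_\alpha\le n\Delta$.

If the processor's input has the recorded input type, the processor can sample the correct output. This happens with a constant probability $s\ge1/N$. Otherwise let it apply $\mathcal M^{\otimes n}$.

Now repeat the catalytic step of Theorem 1, with $\mathcal M^{\otimes n}$ in place of $\mathcal R$. Then $\mathcal E_1=\mathcal M^{\otimes n}$. The map $\mathcal E_2$ is a channel for small $\kappa,\zeta$, because $\Delta<\infty$ implies that $\mathcal M$ is dominated by a multiple of $\mathcal N$. We obtain
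$$n\,\mathbb D(\mathcal M\|\mathcal N)\le n\Delta+\frac{\log N}{\alpha-1}.$$

In both cases, divide by $n$ and let $n\to\infty$. ∎

### Proof of Theorem 4

If $\mathsf s\succ\mathsf x^n$ and $1/2\le\alpha\le\beta$, then $\mathbf D_\beta(\mathsf s)\ge\mathbf D_\alpha(\mathsf s)\ge n\,\mathbf D_\alpha^A(\mathsf x)$. This proves "$\ge$" in (5).

For the converse, it suffices to show that for $\beta>1$,
$$\overline{\mathbf D}_\beta^{\rm reg}(\mathsf x)\le r:=\max\Big\{\mathbf D_\beta^A(\mathsf x),\ \sup_{1/2\le\alpha<1}\mathbf D_\alpha^A(\mathsf x)\Big\}.\tag{8}$$
Indeed, $\overline{\mathbf D}_1^{\rm reg}\le\overline{\mathbf D}_\beta^{\rm reg}$. By Theorem 1 and [9–11], $\mathbf D_\beta^A=\mathbf D_\beta^{\rm reg}\to\mathbf D_1^{\rm reg}\le\mathbf D_1^A$ as $\beta\downarrow1$. So (8) also gives the case $\beta=1$.

Fix $\beta>1$ and put $\theta=1-1/\beta$. Note that $0\le r\le D_{\max}(\mathcal M\|\mathcal N)<\infty$.

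**Setting.** Let $W:A\to BE$ be a Stinespring isometry of $\mathcal N$ with $|E|=|A||B|$. Since $J_{\mathcal N}>0$, its Kraus operators form a basis of the operators from $A$ to $B$. Hence every operator $A\to BF$ equals $(I^B\otimes Z)W$ for a unique $Z:E\to F$. We write this as $ZW$. The CP map defined by $ZW$ is at most $\|Z\|^2\mathcal N$.

In particular, $\mathcal M$ has a Stinespring isometry $V=LW$, with $L$ an operator on $E$. We use the letters $V$ and $W$ also for their tensor powers. For an operator $Z$ with domain $E^m$, put
$$|Z|=\|ZW\|,\qquad c(Z)=2^{-mr/2}\|Z\|.$$
Both are norms, and both are multiplicative under tensor products. Since ${\rm Tr}_B[WW^*]>0$, there is a constant $C_m$ with
$$|Z|\le\|Z\|\le C_m|Z|.\tag{9}$$

Call an operator $G$ on $E^m$ *admissible* if $V^*GW=I$. The operator $L$ is admissible, and tensor products of admissible operators are admissible. Put $h_m=\binom{m+|E|^2-1}{m}$.

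The weighted sums in the next lemma appear in [9, Lemma 3] as upper bounds on divergences above order one. We need decompositions that attain such bounds, and analogous decompositions below order one.

**Lemma 3.** For every $m$ the following hold.

1. For each $b\in(0,1)$ there are operators $G_k$ on $E^m$, at most $h_m$ in number, whose sum is admissible and which satisfy $\sum_k|G_k|^{1-b}c(G_k)^b\le h_m\sqrt{g_m}$.
2. There is a decomposition $L^{\otimes m}=\sum_kL_k$, with at most $h_m$ terms, such that $\sum_k|L_k|^{1-\theta}c(L_k)^\theta\le h_m\sqrt{g_m}$.

*Proof.* Put $\nu={\rm Tr}_{B^m}[W\omega_mW^*]$. It is positive definite and permutation invariant.

*A formula for the outputs.* Feed a pure state $\psi$ to $\mathcal M^{\otimes m}$ and $\Omega_m$ to $\mathcal N^{\otimes m}$, with outputs $\rho$ and $\sigma$. Regard $V\psi$ and $W\Omega_m$ as matrices $S$ and $T$ from the environment to the output. Then $\rho=SS^*$, $\sigma=TT^*$ and $\nu=(T^*T)^{\mathsf T}$. Also
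$$(S^*T)^{\mathsf T}=\Phi\big({\rm Tr}_R|\Omega_m\rangle\langle\psi|\big),\qquad\text{where }\Phi(X)={\rm Tr}_{B^m}[WXV^*].$$
The polar decomposition of $T$ gives $\|\sigma^{b/2}\rho^{1/2}\|_p=\|S^*T(T^*T)^{(b-1)/2}\|_p$, with powers of $\sigma$ taken on its support. Transposing, we get for every real $b$
$$\|\sigma^{b/2}\rho^{1/2}\|_p=\big\|\nu^{(b-1)/2}\,\Phi\big({\rm Tr}_R|\Omega_m\rangle\langle\psi|\big)\big\|_p.\tag{10}$$

*Orders below one.* Let $b\in(0,1)$ and $\alpha=1/(1+b)$. Given $X$ with ${\rm Tr}X\neq0$, take $\psi=\epsilon X^*\omega_m^{-1}\Omega_m$, where $\epsilon>0$ normalizes $\psi$. Then ${\rm Tr}_R|\Omega_m\rangle\langle\psi|=\epsilon X$, and the two inputs have overlap $\epsilon|{\rm Tr}X|$. Since $\mathbf D_\alpha^A(\mathsf x^m)\le mr$, equations (2) and (10) give
$$|{\rm Tr}X|\le2^{mbr/2}\big\|\nu^{(b-1)/2}\Phi(X)\big\|_{2/(1+b)} .$$
This holds trivially when ${\rm Tr}X=0$, so it holds for all $X$.

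By the Hahn–Banach theorem there is a $Z$ with $\|Z\|_{2/(1-b)}\le2^{mbr/2}$ and ${\rm Tr}X={\rm Tr}[Z\nu^{(b-1)/2}\Phi(X)]$ for all $X$. The second property says that $G=Z\nu^{(b-1)/2}$ is admissible. Averaging over permutations, we may take $G$ permutation invariant. It satisfies
$$\big\|G\nu^{(1-b)/2}\big\|_{2/(1-b)}\le2^{mbr/2}.\tag{11}$$

*Order $\beta$.* Take $\psi=\Omega_m$ and the exponent $-\theta$ in (10). Here $\Phi(\omega_m)=\nu(L^{\otimes m})^*$ and $2\beta=2/(1-\theta)$. Since the outputs have $\mathbf D_\beta\le mr$, inequality (11) holds for $G=L^{\otimes m}$ and $b=\theta$.

*Splitting.* It remains to split a permutation-invariant $G$ that satisfies (11). In the Schur–Weyl decomposition of $E^m$, write $\nu=\sum_k\nu_k\Pi_k$. Here each $\Pi_k$ is a rank-one projection tensored with some $I_{P_\lambda}$, and there are at most $h_m$ terms. Put $G_k=G\Pi_k$.

By (3), $|G_k|^2\le g_m{\rm Tr}[\nu G_k^*G_k]=g_m\nu_k\|G_k\|_2^2$. All nonzero singular values of $G_k$ are equal, so $\|G_k\|_2^{1-b}\|G_k\|^b=\|G_k\|_{2/(1-b)}$. Therefore
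$$|G_k|^{1-b}\|G_k\|^b\le\sqrt{g_m}\,\big\|G\nu^{(1-b)/2}\Pi_k\big\|_{2/(1-b)}\le\sqrt{g_m}\,2^{mbr/2}.$$
Summing over $k$ proves both statements. ∎

Each order below one controls only a weighted product of the two norms. The next lemma controls both norms at once, by changing the order from block to block. The steering rule is a potential-function form of Blackwell approachability [18].

**Lemma 4.** For every $\delta>0$ there are arbitrarily large $m$ for which some admissible $G$ on $E^m$ satisfies $|G|\le2^{m\delta}$ and $c(G)\le2^{m\delta}$.

*Proof.* Fix $m_0$ with $h_{m_0}\sqrt{g_{m_0}}\le2^{m_0\delta/2}$. For $b\in(0,1)$, take the family of Lemma 3(1) on $E^{m_0}$ and omit its zero terms. Let $\pi_k$ be the probability distribution proportional to $|G_k|^{1-b}c(G_k)^b$, and put $y_k=\log(c(G_k)/|G_k|)$. Then
$$|G_k|\le\pi_k\,2^{m_0\delta/2-by_k},\qquad c(G_k)\le\pi_k\,2^{m_0\delta/2+(1-b)y_k}.\tag{12}$$
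By (9), the numbers $y_k$ are bounded uniformly in $b$ and $k$.

Put $\varphi(Y)=\frac12(Y+\sqrt{Y^2+n})$. Then $0<\varphi'<1$ and $\varphi''\le1/(2\sqrt n)$. Build a tree of depth $n$ as follows. Suppose the values $y_1,\dots,y_{t-1}$ have occurred along a path, and let $Y_{t-1}$ be their sum. At step $t$, branch over the family that belongs to $b_t=\varphi'(Y_{t-1})$.

Let $G$ be the sum, over all paths, of the tensor product of the chosen operators. Summing over the last step first, then the one before it, and so on, shows that $G$ is admissible.

Along every path, Taylor's theorem gives
$$\sum_tb_ty_t\ge\varphi(Y_n)-\varphi(0)-O(\sqrt n)\ge\max\{0,Y_n\}-O(\sqrt n).$$
So both $-\sum_tb_ty_t$ and $\sum_t(1-b_t)y_t$ are at most $O(\sqrt n)$. The products of the $\pi$'s sum to one over all paths. By (12), both norms of $G$ are at most $2^{nm_0\delta/2+O(\sqrt n)}$. Take $m=nm_0$ with $n$ large. ∎

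The last lemma restores trace preservation at a small cost.

**Lemma 5.** Let $Z=Z_1\otimes\cdots\otimes Z_n$, where each $Z_i$ is an operator on $E^m$. There is an $H\ge Z^*Z$ with $W^*HW=|Z|^2I$ and $\|H\|\le(1+nC_m^2)\|Z\|^2$.

*Proof.* Choose $K_i$ such that
$$K_iW=|0\rangle^{B^m}\otimes\big(|Z_i|^2I-W^*Z_i^*Z_iW\big)^{1/2}.$$
By (9), $\|K_i\|\le C_m|Z_i|$. Put
$$H=Z^*Z+\sum_{i=1}^n\Big(\bigotimes_{l<i}Z_l^*Z_l\Big)\otimes K_i^*K_i\otimes\Big(\bigotimes_{l>i}|Z_l|^2I\Big).$$
The sum $W^*HW$ telescopes to $|Z|^2I$. The norm bound follows from $|Z_l|\le\|Z_l\|$. ∎

**Construction of the program.** Fix $\delta>0$. Choose $m$ and $G$ as in Lemma 4, with $m$ so large that $h_m\sqrt{g_m}\le2^{m\delta}$. Take the operators $L_k$ from Lemma 3(2). From now on a block of $m$ systems counts as one system, and $L$ stands for $L^{\otimes m}$.

We use $n$ blocks. We write $a\lesssim a'$ if $a\le{\rm poly}(n)\,2^{\gamma nm\delta}a'$, where $\gamma$ depends only on $\theta$. The polynomial may depend on all the fixed data, but not on the level $j$ introduced below.

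*Step 1: approximations of $L^{\otimes n}$.* For a word $w=(k_1,\dots,k_t)$ with $t\le n$, put $L_w=L_{k_1}\otimes\cdots\otimes L_{k_t}$. By Lemma 3(2), $|L_w|^{1-\theta}c(L_w)^\theta\le2^{nm\delta}$.

Say that $w$ *stops at level* $j\in\{0,1,2,\dots\}$ if $c(L_w)>2^j$ and no proper prefix of $w$ has this property. Such a word satisfies
$$|L_w|\lesssim2^{-j\theta/(1-\theta)},\qquad c(L_w)\lesssim2^j.\tag{13}$$
There is a level $\ell=O(n)$ at which no word stops. We use the levels $j=0,\dots,\ell$.

Let $P_t^j$ be the sum of $L_w$ over the words of length $t$ that have no prefix, proper or not, stopping at level $j$. Let $S_t^j$ be the sum of $L_w\otimes G^{\otimes(t-|w|)}$ over the words of length $|w|\le t$ that stop at level $j$. Put $U_t^j=P_t^j+S_t^j$. In words, we expand $L^{\otimes t}$ and switch to $G$ once the cost exceeds $2^j$.

There are $\lesssim1$ words in total, so $c(U_n^j)\lesssim2^j$. Moreover,
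$$U_t^j=P_{t-1}^j\otimes L+S_{t-1}^j\otimes G=U_{t-1}^j\otimes L+Z_t^j,\qquad Z_t^j:=S_{t-1}^j\otimes(G-L),$$
with $U_0^j=1$ and $S_0^j=0$. Hence
$$U_n^j=L^{\otimes n}+\sum_{t=1}^nZ_t^j\otimes L^{\otimes(n-t)}.\tag{14}$$

*Step 2: their inner products.* Write $\langle X,Y\rangle=W^*X^*YW$. We have $\langle L,L\rangle=I$, and admissibility of $G$ gives $\langle L,G-L\rangle=0$.

In (14), terms with different $t$ are orthogonal for this product, even when their levels differ. Indeed, in the block with the larger index, one term has the factor $G-L$ and the other has the factor $L$. For the same reason, each of these terms is orthogonal to $L^{\otimes n}$.

Let $Z^j$ be the column operator with entries $Z_t^j\otimes I$, for $t=1,\dots,n$. Then
$$\langle U_n^i,U_n^j\rangle=I+\langle Z^i,Z^j\rangle.\tag{15}$$

*Step 3: making the inner products scalar.* Each entry of $Z^j$ is a sum of $\lesssim1$ product operators. Each of these consists of a stopping word, some factors $G$, at most one factor $L$, and identities. It therefore obeys the two bounds in (13).

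Apply Lemma 5 to each product operator, and use $(\sum_{a=1}^NX_a)^*(\sum_{a=1}^NX_a)\le N\sum_aX_a^*X_a$. This gives operators $H_j\ge Z^{j*}Z^j$ with
$$W^*H_jW=\tau_jI,\qquad\tau_j\lesssim2^{-2j\theta/(1-\theta)},\qquad\|H_j\|\lesssim2^{nmr+2j}.$$
At the top level $Z^\ell=0$, and we take $H_\ell=0$.

The block matrix $\big[(\ell+1)\delta_{ij}H_j-Z^{i*}Z^j\big]_{i,j}$ is positive. Write it as $[F_i^*F_j]_{i,j}$. Then $\|F_j\|^2\le(\ell+1)\|H_j\|$ and $F_\ell=0$.

Let $T_j$ be the column operator with the two entries $U_n^j$ and $F_j$. By (15),
$$\langle T_i,T_j\rangle=\big(1+(\ell+1)\tau_j\delta_{ij}\big)I,\qquad\|T_j\|\lesssim2^{nmr/2+j}.\tag{16}$$
The entries of $T_\ell$ are $L^{\otimes n}$ and $0$, so $T_\ell W$ is a Stinespring isometry of $\mathcal M^{\otimes mn}$.

*Step 4: the program.* Choose vectors $u_0,\dots,u_\ell$ with $\langle u_i|u_j\rangle=1+(\ell+1)\tau_j\delta_{ij}$. Their span is the program space. By (16), the rule $u_j\otimes a\mapsto T_jWa$, for $a\in A^{mn}$, extends to an isometry. Tracing out the environment gives a processor.

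This processor maps the unit vector $\psi=u_\ell$ to $\mathcal M^{\otimes mn}$. It maps
$$\sigma_0=\frac1{\ell+1}\sum_{j=0}^\ell\frac{|u_j\rangle\langle u_j|}{\|T_j\|^2}$$
to a CP map $\mathcal T\le\mathcal N^{\otimes mn}$ with $\mathcal T^*(I)={\rm Tr}[\sigma_0]\,I$. Hence ${\rm Tr}\,\sigma_0\le1$, and equality forces $\mathcal T=\mathcal N^{\otimes mn}$.

If ${\rm Tr}\,\sigma_0<1$, add one orthogonal flag state with weight $1-{\rm Tr}\,\sigma_0$. On this flag, let the processor apply the channel $(\mathcal N^{\otimes mn}-\mathcal T)/(1-{\rm Tr}\,\sigma_0)$. In either case we obtain a state $\sigma$ with
$$(\psi,\sigma)\succ\mathsf x^{mn},\qquad\|\sigma^{-1/2}u_j\|\le\sqrt{\ell+1}\,\|T_j\|.$$

*Step 5: its cost.* Write $\psi=\sum_{j=0}^\ell v_j$, where $v_0=u_0$ and $v_j=u_j-u_{j-1}$ for $j\ge1$. The bounds on $\tau_j$ and $\|T_j\|$ give
$$\|v_j\|\lesssim2^{-j\theta/(1-\theta)},\qquad\|\sigma^{-1/2}v_j\|\lesssim2^{nmr/2+j}.$$
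By the triangle and Hölder inequalities,
$$\|\sigma^{-\theta/2}\psi\|\le\sum_{j=0}^\ell\|v_j\|^{1-\theta}\,\|\sigma^{-1/2}v_j\|^\theta\lesssim2^{\theta nmr/2}.$$

By (2), $\mathbf D_\beta(\psi\|\sigma)=\frac2\theta\log\|\sigma^{-\theta/2}\psi\|$. This is at most $nm(r+\gamma'\delta)+O(\log n)$, where $\gamma'$ depends only on $\theta$. Divide by $nm$, let $n\to\infty$, and then let $\delta\to0$. This proves (8), and with it Theorem 4. ∎
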